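# Generic strict complementarity for maximal monotone problems, with sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suitable restricted NCP-functions turn a nondegenerate solution of a complementarity problem into a strictly complementary minimizer of a merit function. We ask how often solutions are nondegenerate, and by what margin. We define strict complementarity for an arbitrary maximal monotone operator on $R^n$ and prove that it holds at almost every point of the graph. This extends theorems of Larman and of Drusvyatskiy and Lewis beyond subdifferentials. We also give two bounds whose constants depend only on the dimension. If the right-hand side is uniformly distributed in a convex body, then, conditionally on solvability, the solution is unique and $\varepsilon$-strictly complementary with probability at least $(1-(n+1)\varepsilon)^n$, for $0<\varepsilon<1/(n+1)$. This bound is attained. Under Gaussian noise of standard deviation $\sigma$, the probability that some solution lacks a margin $\mu$ is at most $(n+1)\sqrt n\,\mu/\sigma$, and the order $n^{3/2}$ is optimal. We apply these results to the regularized gap function of a continuous monotone mapping on any closed convex set, to monotone linear conic problems, and to nonexpansive mappings.

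**Key words:** Complementarity problem, strict complementarity, maximal monotone operator, merit function, generic property, random perturbation.

## 1. Introduction

Given a mapping $F:R^n_+\to R^n$, the nonlinear complementarity problem asks for a vector $x$ with

$$\text{[NCP]}\qquad x\ge0,\quad F(x)\ge0,\quad \langle x,F(x)\rangle=0 .$$

A solution is called nondegenerate if $x_i+F_i(x)>0$ for all $i$.

The NCP is often solved by minimizing a merit function over $R^n_+$. Yamashita [23] observed that merit functions designed for unconstrained minimization have zero gradient at every solution, so that strict complementarity is in general lost. He showed that several restricted NCP-functions avoid this defect, including the one that generates the regularized gap function of Fukushima [11]. For them, every nondegenerate solution is a strictly complementary KKT point. Nondegeneracy itself remains a hypothesis in that result, as it does in the theory of active set identification [4]. The margin by which it holds also enters iteration bounds for first-order methods [3, 22].

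The same hypothesis arises for a variational inequality over a closed convex set $K$ with normal cone $N_K$, and for an inclusion with a maximal monotone operator $A$:

$$\text{[VI]}\qquad -F(x)-q\in N_K(x),\qquad\qquad \text{[MI]}\qquad w\in A(x).$$

Here a solution is nondegenerate if the vector on the left lies in the relative interior of the set on the right.

Nondegeneracy is known to hold for almost all data in smooth nonlinear programming [21], in conic linear programming [2, 9, 17] and in semialgebraic optimization [7]. Drusvyatskiy and Lewis [8] proved it for [MI] when $A$ is the subdifferential of an arbitrary convex function. Their proof rests on Larman's theorem [13] that the relative boundaries of the faces of a convex body form a negligible part of its boundary. Quantitative versions are known for linear programs [20] and matrix games [3] with randomly perturbed matrices.

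A general monotone operator has no underlying convex body, and to our knowledge even the qualitative statement was not known for it. It does not follow from the convexity and essential disjointness of the sets $A(x)$: there is a family of disjoint segments in $R^3$ whose endpoints fill a set of positive volume [14].

We shall work on the graph of the operator. For $z=(x,y)\in R^{2n}$, put $Q(z)=\langle x,y\rangle$. A set $\Gamma\subseteq R^{2n}$ is monotone if $Q(z-z')\ge0$ for all $z,z'\in\Gamma$. Throughout the paper, $\Gamma$ is a maximal monotone set.

**Definition 1.1** Two points $z,z'\in\Gamma$ are *complementary* if $Q(z-z')=0$. Let $L(z)$ be the set of points of $\Gamma$ complementary to $z$. We call $z$ *strictly complementary* if $L(z)$ is convex and $z$ lies in its relative interior $\operatorname{ri}L(z)$.

This definition contains the usual ones. If $\Gamma$ is the graph of $A$ and $z=(x,y)$, then $L(z)\cap(\{x\}\times R^n)=\{x\}\times A(x)$, and similarly with $y$ fixed. Hence strict complementarity implies

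$$y\in\operatorname{ri}A(x)\quad\text{and}\quad x\in\operatorname{ri}A^{-1}(y). \tag{1}$$

If $A=N_K$ for a closed convex cone $K$ with dual cone $K^*$, then $(x,-y)\in\Gamma$ is strictly complementary exactly when $x\in\operatorname{ri}(K\cap y^\perp)$ and $y\in\operatorname{ri}(K^*\cap x^\perp)$. For $K=R^n_+$ this means $x+y>0$.

**Definition 1.2** A linear mapping $\pi:R^{2n}\to R^n$ is a *data mapping* if $Q\le0$ on its kernel. It defines the problems

$$[\mathrm P(w)]\qquad z\in\Gamma,\quad \pi z=w .$$

The choice $\pi(x,y)=y$ gives [MI]. The choice $\pi(x,y)=Mx+y$, where $M$ is positive semidefinite but not necessarily symmetric, gives $w\in Mx+A(x)$.

Our aim is to show that almost every point of $\Gamma$ is strictly complementary, and to bound sharply the probability that a solution of $\mathrm P(w)$ is close to degenerate. Section 2 proves the volume inequality on which everything rests, and Section 3 contains the main theorems. Section 4 returns to merit functions, and Section 5 treats nonexpansive mappings.

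We write $\operatorname{vol}$ for Lebesgue measure, $\operatorname{aff}$ for the affine hull, $\Pi_C$ for the projection onto $C$, and $B$ for the symmetric bilinear form with $B(z,z)=Q(z)$. A convex body is a compact convex set with nonempty interior. The centroid of a compact convex set is computed in its affine hull. The following facts are standard.

**F.1** The mapping $(x,y)\mapsto x+y$ is a bijection from $\Gamma$ onto $R^n$ with a Lipschitz inverse $\zeta$. Conversely, a monotone set on which this mapping is onto is maximal [1, 16]. The set $\Gamma$ is closed.

**F.2** Locally Lipschitz mappings on $R^n$ are differentiable almost everywhere. If the values lie in $R^n$, then null sets and the set where the Jacobian determinant vanishes have null images [10].

**F.3** Let $D$ be a compact convex set of dimension at most $n$ with centroid $c$. Then $c\in\operatorname{ri}D$, and for every $a\in D$ there is $b\in D$ with $(n+1)c=a+nb$ [19, Section 2.3].

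## 2. A volume inequality for monotone sets

In this section, we show that contracting every set $L(z)$ toward a point of its own loses no more volume than a single homothety of $R^n$ does. We fix a data mapping $\pi$ and prepare three lemmas. For nonexpansive mappings, the first two are essentially contained in [6]. Uniqueness of the solution for almost all data is classical [1].

For $z,z',u\in R^{2n}$ and $z_t=(1-t)z+tz'$, expansion gives

$$Q(u-z_t)=(1-t)Q(u-z)+tQ(u-z')-t(1-t)Q(z-z'). \tag{2}$$

**Lemma 2.1** *Let $z\in\Gamma$, $z'\in L(z)$ and $0<t<1$.*

*(a) We have $z_t\in\Gamma$ and $L(z_t)=L(z)\cap L(z')$.*

*(b) The set $L(z)$ is convex if and only if any two of its points are complementary. In this case $L(p)=L(z)$ for every $p\in\operatorname{ri}L(z)$.*

*(c) If $L(z)$ and $L(z')$ are both convex, then they are equal.*

**Proof.** (a) The last term of (2) vanishes. For $u\in\Gamma$ the other two terms are nonnegative, so $z_t\in\Gamma$ by maximality. Their sum is zero exactly when both are zero.

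(b) Let $a,b\in L(z)$. By (2),

$$Q\bigl(z-(1-t)a-tb\bigr)=-t(1-t)Q(a-b).$$

If $L(z)$ is convex, this gives $Q(a-b)=0$. Conversely, if $Q(a-b)=0$, then the segment $[a,b]$ lies in $\Gamma$ by (a), and in $L(z)$ by the same equation.

In this case $L(z)\subseteq L(z')$ for all $z'\in L(z)$, so $L(z_t)=L(z)$ by (a). Every point of $\operatorname{ri}L(z)$ is of the form $z_t$ for some $z'\in L(z)$ and $0<t<1$.

(c) The inclusion just obtained holds in both directions. $\square$

**Lemma 2.2** *There is a measurable set $W_0\subseteq\pi(\Gamma)$, with $\pi(\Gamma)\setminus W_0$ null, such that for every $w\in W_0$:*

*(a) $\mathrm P(w)$ has exactly one solution $z(w)$;*

*(b) the set $L_w:=L(z(w))$ is closed and convex, and $\pi$ is one-to-one on $\operatorname{aff}L_w$.*

**Proof.** Let $U$ be the set of $u\in R^n$ at which $\zeta$ is not differentiable or $\pi\circ D\zeta(u)$ is singular. By F.2, $\pi(\zeta(U))$ is null. Put $W_0=\pi(\Gamma)\setminus\pi(\zeta(U))$. This set is measurable because $\pi(\Gamma)$ is $\sigma$-compact.

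Let $w\in W_0$ and let $z=\zeta(u)$ solve $\mathrm P(w)$, so that $u\notin U$. Take $a=\zeta(v)$ and $b$ in $L(z)$. Since $[z,a]\subseteq\Gamma$, the mapping $\zeta$ is affine on $[u,v]$. Hence

$$a-z=D\zeta(u)(v-u). \tag{3}$$

The non-negative function $Q(\zeta(\cdot)-b)$ vanishes at $u$, so its derivative vanishes there. In the direction $v-u$ this says $B(a-z,z-b)=0$. Therefore

$$Q(a-b)=Q(a-z)+2B(a-z,z-b)+Q(z-b)=0,$$

and $L(z)$ is convex by Lemma 2.1(b). It is clearly closed.

By (3), $L(z)-z$ lies in the range of $D\zeta(u)$, on which $\pi$ is one-to-one. Finally, let $z'$ be any solution of $\mathrm P(w)$. Then $Q(z-z')\le0$ by Definition 1.2, so $z'\in L(z)$, and hence $z'=z$. $\square$

**Lemma 2.3** *Let $\mathcal C\subseteq\Gamma\times R^{2n}$ be closed and let $E\subseteq W_0$ be measurable. Suppose that $S(w)=\{v\mid (z(w),v)\in\mathcal C\}$ is nonempty, compact and convex for all $w\in E$. Then $S$ is measurable on $E$ with respect to the Hausdorff metric, and its centroid is a measurable function. In particular, $z(\cdot)$ is measurable.*

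**Proof.** Let $C\subseteq R^{2n}$ be compact. The set $\Gamma_C$ of those $z$ with $(z,v)\in\mathcal C$ for some $v\in C$ is closed. Thus

$$\{w\in E\mid S(w)\cap C\ne\emptyset\}=E\cap\pi(\Gamma_C)$$

is measurable. Conditions of this form generate the Borel sets of the Hausdorff metric, so $S$ is measurable.

The dimension of a compact convex set is lower semicontinuous, and the centroid is continuous among sets of equal dimension. Hence the centroid is a Borel function of the set. The last assertion is the case $\mathcal C=\{(z,z)\mid z\in\Gamma\}$. $\square$

We now come to the main result of the section. The proof borrows two devices from optimal transport: the injectivity of displacement interpolation [15], and approximation by finitely many target points, which Caravenna and Daneri [5] applied to faces of convex functions. Here the targets are assigned by the indefinite form $Q$, so no convex potential is needed.

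**Theorem 2.1** *Let $E\subseteq W_0$ be measurable, and let $p:E\to\Gamma$ be a measurable function such that*

$$p(w)\in\operatorname{ri}L_w,\qquad\text{and}\qquad p(w)=p(w')\ \text{ whenever }\ L_w=L_{w'}. \tag{4}$$

*For $0<s<1$, put $\Phi(w)=(1-s)w+s\,\pi p(w)$. Then $\Phi(E)$ contains a measurable set of volume at least $(1-s)^n\operatorname{vol}E$.*

**Proof.** By Lusin's theorem, it suffices to treat the case where $E$ is compact and $z(\cdot)$ and $p(\cdot)$ are continuous on $E$. Then $P=p(E)$ and $\Phi(E)$ are compact.

First, we claim that

$$w\in E,\quad \bar p\in P,\quad Q(z(w)-\bar p)=0\quad\Longrightarrow\quad \bar p=p(w). \tag{5}$$

Indeed, let $\bar p=p(w')$. By Lemma 2.1(b), $L(\bar p)=L_{w'}$, which is convex. Since $\bar p\in L_w$, Lemma 2.1(c) gives $L_{w'}=L_w$, and (5) follows from (4).

For $\delta>0$, define $Q_\delta(z)=Q(z)+\delta\|\pi z\|^2$, and let $B_\delta$ be its symmetric bilinear form. Choose $p_1,\dots,p_N\in P$ such that each point of $P$ is within distance $\delta$ of one of them. For $w\in E$, let $p^\delta(w)$ be the first of these points that minimizes $Q_\delta(z(w)-p_j)$. Put

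$$\Phi_\delta(w)=(1-s)w+s\,\pi p^\delta(w).$$

Next, we show that $\Phi_\delta$ is one-to-one. Let $w\ne w'$, $a=z(w)-z(w')$ and $b=p^\delta(w)-p^\delta(w')$. By the choice of $p^\delta$,

$$Q_\delta(z(w)-p^\delta(w))+Q_\delta(z(w')-p^\delta(w'))\le Q_\delta(z(w)-p^\delta(w'))+Q_\delta(z(w')-p^\delta(w)).$$

After expansion, this is $B_\delta(a,b)\ge0$. Monotonicity of $\Gamma$ gives $Q_\delta(a)\ge\delta\|w-w'\|^2$ and $Q_\delta(b)\ge0$. Hence

$$Q_\delta((1-s)a+sb)\ge(1-s)^2\delta\|w-w'\|^2>0 .$$

Since $Q_\delta\le0$ on the kernel of $\pi$, we obtain $\Phi_\delta(w)-\Phi_\delta(w')=\pi((1-s)a+sb)\ne0$.

The set $E$ splits into finitely many Borel sets, on each of which $\Phi_\delta$ is a homothety with ratio $1-s$. Their images are disjoint, and so

$$\operatorname{vol}\Phi_\delta(E)=(1-s)^n\operatorname{vol}E. \tag{6}$$

Finally, we show that $p^\delta\to p$ uniformly as $\delta\to0$. Otherwise there are sequences $\delta_k\to0$ and $w_k\to w$ such that $p^{\delta_k}(w_k)\to\bar p\in P$ with $\bar p\ne p(w)$. Among the points chosen for $\delta_k$, let $\tilde p_k$ be one within distance $\delta_k$ of $p(w_k)$. Then

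$$0\le Q\bigl(z(w_k)-p^{\delta_k}(w_k)\bigr)\le Q_{\delta_k}\bigl(z(w_k)-\tilde p_k\bigr)\longrightarrow Q(z(w)-p(w))=0 .$$

Thus $Q(z(w)-\bar p)=0$, contrary to (5).

Every neighborhood of $\Phi(E)$ therefore contains $\Phi_\delta(E)$ for small $\delta$. Since $\Phi(E)$ is compact, the theorem follows from (6). $\square$

We shall use the theorem together with the following observation. The point

$$z_s(w)=(1-s)z(w)+s\,p(w) \tag{7}$$

solves $\mathrm P(\Phi(w))$ and belongs to $\operatorname{ri}L_w$. By Lemma 2.1(b), $L(z_s(w))=L_w$. Hence $z_s(w)$ is strictly complementary.

## 3. Strict complementarity and its margin

In this section, we apply Theorem 2.1 with two choices of $p$. The first leads to an estimate in terms of the following notion, which involves no norm.

**Definition 3.1** Let $\Omega\subseteq R^n$ be a convex body and let $0<\varepsilon<1$. A point $z\in\Gamma$ with $\pi z\in\Omega$ is *$\varepsilon$-strictly complementary* if it is strictly complementary and

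$$\frac{z-\varepsilon z'}{1-\varepsilon}\in L(z)\qquad\text{for all } z'\in L(z)\text{ with }\pi z'\in\Omega .$$

Thus $z$ can be written as a convex combination of points of $L(z)$ in which any prescribed complementary point with data in $\Omega$ has weight $\varepsilon$.

**Theorem 3.1** *Let $\Gamma\subseteq R^{2n}$ be maximal monotone, $\pi$ a data mapping, $\Omega\subseteq R^n$ a convex body, and $0<\varepsilon<1/(n+1)$. Then there is a measurable set $W\subseteq\Omega$ with*

$$\operatorname{vol}W\ \ge\ \bigl(1-(n+1)\varepsilon\bigr)^n\,\operatorname{vol}\bigl(\Omega\cap\pi(\Gamma)\bigr) \tag{8}$$

*such that, for every $w\in W$, the problem $\mathrm P(w)$ has exactly one solution and this solution is $\varepsilon$-strictly complementary. The factor in (8) is best possible for every $n$ and $\varepsilon$.*

**Proof.** Let $E=W_0\cap\operatorname{int}\Omega$, which has the same volume as $\Omega\cap\pi(\Gamma)$. For $w\in E$, put

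$$D(w)=\{z'\in L_w\mid \pi z'\in\Omega\}. \tag{9}$$

By Lemma 2.2, $D(w)$ is compact and convex, with dimension at most $n$. It contains a neighborhood of $z(w)$ relative to $L_w$, so it has the same affine hull as $L_w$. Its centroid $c(w)$ therefore lies in $\operatorname{ri}L_w$. Moreover, $c(w)$ depends only on $L_w$ and is measurable by Lemma 2.3.

Apply Theorem 2.1 with $p=c$ and $s=(n+1)\varepsilon$. Let $W$ be the intersection of the resulting measurable set with $W_0$. Then (8) holds. Each element of $W$ is of the form $\Phi(w)$, and the corresponding problem has the unique solution $z_s(w)$ given by (7).

Let $z'\in D(w)$. By F.3, $(n+1)c(w)=z'+nz''$ for some $z''\in D(w)$. Hence

$$z_s(w)-\varepsilon z'=(1-s)z(w)+n\varepsilon z'' .$$

The coefficients on the right are positive and sum to $1-\varepsilon$. Since $L(z_s(w))=L_w$ is convex, $z_s(w)$ is $\varepsilon$-strictly complementary.

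To see that the factor is attained, let $\Omega$ be a simplex, and take

$$\Gamma=\{(x,y)\mid y\in\Omega,\ x\in N_\Omega(y)\},\qquad \pi(x,y)=y .$$

For $w\in\operatorname{int}\Omega$, the solution is $(0,w)$, and $L(0,w)=\{0\}\times\Omega$. This solution is $\varepsilon$-strictly complementary exactly when all barycentric coordinates of $w$ are at least $\varepsilon$. Such points form a simplex of volume $(1-(n+1)\varepsilon)^n\operatorname{vol}\Omega$. $\square$

In this sense, no monotone problem is more likely to be nearly degenerate than a random point of a simplex is to be near a facet. Letting $\varepsilon\to0$ gives the qualitative result.

**Theorem 3.2** *Let $A$ be a maximal monotone operator on $R^n$ with graph $\Gamma$.*

*(a) The points of $\Gamma$ that are not strictly complementary form a set of $n$-dimensional Hausdorff measure zero.*

*(b) Let $F$ be locally Lipschitz on the domain of $A$, not necessarily monotone. Then, for almost every $w\in R^n$, every solution $x$ of $w\in F(x)+A(x)$ satisfies (1) with $y=w-F(x)$.*

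*In particular, the union of the relative boundaries of all the sets $A(x)$ is a null set.*

**Proof.** Take $\pi(x,y)=x+y$, so that $\pi(\Gamma)=R^n$. By Theorem 3.1, applied to balls with $\varepsilon\to0$, the set $U$ of those $u$ for which $\zeta(u)$ is not strictly complementary is null. Since $\zeta$ is Lipschitz, this proves (a).

Put $H(x,y)=F(x)+y$. Then $H\circ\zeta$ is locally Lipschitz, so $H(\zeta(U))$ is null. Every $w$ outside this set has the property in (b). The last statement is the case $F=0$. $\square$

**Remark.** Continuity of $F$ is not enough in (b). Consider the NCP in $R^2$ with a mapping for which $t\mapsto F(0,t)$, $t>0$, fills a square. Then the NCP for $F+q$ has a degenerate solution $(0,t)$ for all $q$ in a square. Continuity together with monotonicity is treated in Section 4.

We next consider Gaussian data. For problems with constraints, the directions of interest are the recession directions of $L(z)$, since these include the normal cone at the solution.

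**Definition 3.2** Let $\mu>0$. A point $z\in\Gamma$ has *margin $\mu$* if it is strictly complementary and $z-d\in L(z)$ for every $d$ in the recession cone of $L(z)$ with $\|\pi d\|\le\mu$.

**Theorem 3.3** *Let $\Gamma\subseteq R^{2n}$ be maximal monotone, $\pi$ a data mapping, and $\sigma,\mu>0$. Let $w$ be Gaussian with arbitrary mean $\bar w$ and covariance $\sigma^2I$. Then, with probability at least*

$$1-(n+1)\sqrt n\ \frac{\mu}{\sigma}, \tag{10}$$

*either $\mathrm P(w)$ has no solution, or it has exactly one solution and this solution has margin $\mu$. The order $n^{3/2}$ in (10) cannot be reduced.*

**Proof.** Let $\Omega_\rho$ be the closed ball with center $\bar w$ and radius $\rho$, and let $\tau=(n+1)\mu$. Denote by $W$ the set of $w\in W_0$ for which $z(w)$ has margin $\mu$.

Fix $\rho$ and put $E=W_0\cap\operatorname{int}\Omega_\rho$. For $w\in E$, let $c(w)$ be the centroid of the set (9) with $\Omega=\Omega_\rho$. Define

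$$S(w)=\{d\mid \|\pi d\|\le1,\ \ Q(d)=0,\ \ z(w)+kd\in\Gamma\text{ for }k=1,2,\dots\}.$$

This is the part of the recession cone of $L_w$ on which $\|\pi d\|\le1$. By Lemma 2.2, it is compact and convex, with dimension at most $n$. Its centroid $r(w)$ depends only on $L_w$ and is measurable by Lemma 2.3.

For $0<s<1$, the function $p(w)=c(w)+(\tau/s)r(w)$ satisfies (4), and (7) becomes

$$z_s(w)=(1-s)z(w)+s\,c(w)+\tau r(w). \tag{11}$$

In particular, $\pi z_s(w)\in\Omega_{\rho+\tau}$.

Let $d$ be a recession direction of $L_w$ with $\|\pi d\|\le\mu$. By F.3, there is $d'\in S(w)$ with $(n+1)r(w)=d/\mu+nd'$. Thus $\tau r(w)-d=n\mu d'$ is again a recession direction, and (11) gives $z_s(w)-d\in L_w$. Hence $z_s(w)$ has margin $\mu$.

Apply Theorem 2.1 and let $s\to0$. We find that $W\cap\Omega_{\rho+\tau}$ contains a measurable set of volume at least $\operatorname{vol}(\pi(\Gamma)\cap\Omega_\rho)$. Now replace $\rho$ by $\rho-\tau$, and let $Z$ be a measurable hull of $\pi(\Gamma)\setminus W$. For $\rho>\tau$ we obtain

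$$\operatorname{vol}(Z\cap\Omega_\rho)\le\operatorname{vol}(\pi(\Gamma)\cap\Omega_\rho)-\operatorname{vol}(\pi(\Gamma)\cap\Omega_{\rho-\tau})\le\operatorname{vol}(\Omega_\rho\setminus\Omega_{\rho-\tau})\le\frac{n\tau}{\rho}\operatorname{vol}\Omega_\rho .$$

The resulting bound is trivial for $\rho\le\tau$.

A Gaussian vector $w$ can be generated by drawing $\rho$ so that $\rho^2/\sigma^2$ is chi-squared with $n+2$ degrees of freedom, and then drawing $w$ uniformly from $\Omega_\rho$. Since $\mathbf E\rho^{-2}=1/(n\sigma^2)$,

$$\Pr(w\in Z)\le n\tau\,\mathbf E\rho^{-1}\le\sqrt n\,\tau/\sigma .$$

This proves (10).

For the last assertion, let $\Gamma$ be the graph of $N_K$, where $K$ is the convex hull of all permutations of $(1,\dots,n)$. Take $\pi(x,y)=y$, $\bar w=0$ and $\sigma=1$. Almost surely the solution is $(x,w)$ with $x$ a vertex, and $N_K(x)$ is the cone of vectors whose components are ordered like those of $w$.

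Let $v$ equal $\mu/\sqrt n$ in the positions of the $k$ largest components of $w$, and zero elsewhere. Then $v\in N_K(x)$ and $\|v\|\le\mu$. Margin $\mu$ requires $w-v\in N_K(x)$ for every $k$, and hence $|w_i-w_j|\ge\mu/\sqrt n$ for all $i\ne j$. For fixed $n$ and $\mu\to0$, this fails with probability

$$\binom n2\frac{\mu}{\sqrt n}\,\frac{1}{\sqrt{\pi}}+O(\mu^2),$$

where $\pi$ in this formula is the numerical constant. The coefficient of $\mu$ has order $n^{3/2}$. $\square$

## 4. Merit functions and conic problems

In this section, we draw consequences for the minimization reformulation of [VI]. Let $K\subseteq R^n$ be a nonempty closed convex set, and put $G(x)=F(x)+q$. For $\alpha>0$, the regularized gap function [11] is

$$f(x)=\max_{u\in K}\Bigl\{\langle G(x),x-u\rangle-\frac1{2\alpha}\|x-u\|^2\Bigr\},\qquad x\in K .$$

Its zeros are the solutions of [VI]. For $K=R^n_+$, it is the merit function generated by the restricted NCP-function $\phi_{RG}$ of [23]. The mapping $F$ need only be defined on $K$.

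**Theorem 4.1** *Let $F:K\to R^n$ be continuous and monotone, let $q$ be Gaussian with covariance $\sigma^2I$, and let $\mu>0$. With probability at least (10), either [VI] has no solution, or it has exactly one solution $x^*$ and the following hold with $N=N_K(x^*)$.*

*(a) We have $-G(x^*)\in\operatorname{ri}N$, and $-G(x^*)-v\in N$ for all $v\in N$ with $\|v\|\le\mu$.*

*(b) For all $x\in K$,*

$$f(x)\ge\mu\,\|\Pi_N(x^*-x)\|-\frac1{2\alpha}\|x-x^*\|^2 .$$

*(c) If $F$ is Lipschitz near $x^*$, then $f(x)=\langle G(x^*),x-x^*\rangle+O(\|x-x^*\|^2)$ on $K$. Thus, by (a), $x^*$ is a strictly complementary KKT point of $\min_{x\in K}f(x)$.*

*(d) For $t>0$ and $x\in K$, the point $x^+=\Pi_K(x-tG(x))$ satisfies*

$$\|\Pi_N(x^*-x^+)\|\le\frac{1}{4t\mu}\,\bigl\|x-x^*-t(F(x)-F(x^*))\bigr\|^2 .$$

**Proof.** The operator $F+N_K$ is maximal monotone [18, Theorem 3]. Apply Theorem 3.3 to its graph with $\pi(x,y)=y$ and $w=-q$. For each $v\in N$, the vector $(0,v)$ is a recession direction of $L(x^*,-q)$. Hence (a) follows from (1) and Definition 3.2.

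Let $v\in N$ with $\|v\|\le\mu$. By (a), $\langle G(x^*),x-x^*\rangle\ge\langle v,x^*-x\rangle$ for $x\in K$. The maximum of the right-hand side over such $v$ is $\mu\|\Pi_N(x^*-x)\|$. Taking $u=x^*$ in the definition of $f$ and using monotonicity, we also have

$$f(x)\ge\langle G(x^*),x-x^*\rangle-\frac1{2\alpha}\|x-x^*\|^2 . \tag{12}$$

This proves (b).

Since $\langle G(x^*),x^*-u\rangle\le0$ for $u\in K$, the definition of $f$ gives

$$f(x)\le\langle G(x^*),x-x^*\rangle+\frac\alpha2\|F(x)-F(x^*)\|^2 .$$

Together with (12), this proves (c).

For (d), put $v^*=-G(x^*)$ and $v^+=(x-tG(x)-x^+)/t\in N_K(x^+)$. For $v$ as above, $v^*-v\in N_K(x^*)$. Monotonicity of $N_K$ therefore yields

$$\langle v,x^*-x^+\rangle\le\langle v^+-v^*,x^+-x^*\rangle\le\frac1{4t}\|x^+-x^*+t(v^+-v^*)\|^2 .$$

The vector in the last norm equals $x-x^*-t(F(x)-F(x^*))$. Maximizing over $v$ proves (d). $\square$

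For the NCP, (a) says that $F_i(x^*)+q_i\ge\mu$ whenever $x_i^*=0$. Part (d) is a form of constraint identification that requires no structure of $K$: for Lipschitz $F$, one projection step reduces the error in the normal directions to second order.

When $F$ is affine and $K$ is a cone, we obtain a margin for both complementary vectors.

**Theorem 4.2** *Let $K\subseteq R^n$ be a closed convex cone, $M$ a positive semidefinite matrix, $q$ Gaussian with covariance $\sigma^2I$, and $\mu>0$. Consider*

$$x\in K,\qquad y=Mx+q\in K^*,\qquad\langle x,y\rangle=0 .$$

*With probability at least (10), either there is no solution, or there is exactly one and it satisfies*

$$x-x'\in K\quad\text{for all }x'\in K\cap y^\perp\text{ with }\|Mx'\|\le\mu,$$

$$y-y'\in K^*\quad\text{for all }y'\in K^*\cap x^\perp\text{ with }\|y'\|\le\mu .$$

**Proof.** Let $\Gamma$ be the graph of $N_K$, and take $\pi(x,v)=Mx+v$ and $w=-q$. Solutions correspond to points $z=(x,-y)$. The vectors $(x',0)$ and $(0,-y')$ are recession directions of $L(z)$, so Theorem 3.3 applies. $\square$

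**Corollary 4.1** *Consider the semidefinite program of minimizing $\langle C,X\rangle$ subject to $\mathcal AX=b\in R^m$ and $X\succeq0$, where $X$ has order $d$. Let $\mathcal A$ be fixed, with $\|\mathcal AX\|\le\|X\|_F$ for all symmetric $X$. Let $(C,b)$ be Gaussian with arbitrary mean and covariance $\sigma^2I$, where matrices carry the Frobenius inner product. Put $n=m+d(d+1)/2$ and let $0<\delta<1$. With probability at least $1-\delta$, a primal-dual optimal pair with zero duality gap, if one exists, is unique, and $X$ and the dual slack matrix $Y$ satisfy*

$$X+Y\ \succeq\ \frac{\delta\sigma}{(n+1)\sqrt n}\,I .$$

**Proof.** Let $K$ be the product of the semidefinite cone and $R^m$. Apply Theorem 4.2 with

$$M(X,\lambda)=(-\mathcal A^*\lambda,\mathcal AX),\qquad q=(C,-b),\qquad \mu=\frac{\delta\sigma}{(n+1)\sqrt n}.$$

Since $XY=0$, the two matrices have a common orthonormal eigenbasis, and each basis vector $u$ satisfies $Yu=0$ or $Xu=0$. In the first case $X\succeq\mu uu^T$, and in the second case $Y\succeq\mu uu^T$. $\square$

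## 5. Nonexpansive mappings

In this section, we strengthen Theorem 3.2(a) to a statement of Fubini type and translate it to nonexpansive mappings. We call a subset of a convex set $L$ *negligible in $L$* if it has Lebesgue measure zero in $\operatorname{aff}L$. If $L$ is a point, this means that the subset is empty.

**Theorem 5.1** *Let $Z\subseteq\Gamma$ be a Borel set such that $Z\cap L(z)$ is negligible in $L(z)$ whenever $L(z)$ is convex. Then $Z$ has $n$-dimensional Hausdorff measure zero.*

**Proof.** Take $\pi(x,y)=x+y$, and suppose that $\zeta^{-1}(Z)$ has positive volume. By Lemma 2.3 and Lusin's theorem, there are a ball $\Omega$ and a compact set

$$E\subseteq\zeta^{-1}(Z)\cap W_0\cap\operatorname{int}\Omega$$

of positive volume on which the set $D(w)$ of (9) varies continuously and has constant dimension. Then its centroid $c(w)$ is continuous on $E$, and so is the orthogonal projector $P_w$ onto the subspace parallel to $L_w$. By compactness, there is a closed ball $\Theta\subseteq R^{2n}$ about the origin such that

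$$p_\theta(w)=c(w)+P_w\theta\in\operatorname{ri}D(w)\qquad\text{for all }\theta\in\Theta,\ w\in E .$$

Consider the compact set

$$V=\bigl\{\bigl(\theta,\tfrac12(w+\pi p_\theta(w))\bigr)\ \big|\ \theta\in\Theta,\ w\in E\bigr\}.$$

By Theorem 2.1, each section of $V$ with $\theta$ fixed has volume at least $2^{-n}\operatorname{vol}E$.

Now fix $v\in R^n$, and let $(\theta,v)\in V$ arise from $w$. Then $\zeta(v)=\frac12(z(w)+p_\theta(w))$, and $L_w$ equals $L:=L(\zeta(v))$. Thus $c(w)$ and $P_w$ are determined by $v$. Moreover,

$$c(w)+P_w\theta\in2\zeta(v)-(Z\cap L),$$

and the set on the right has measure zero in $\operatorname{aff}L$. Hence each section of $V$ with $v$ fixed is null. This contradicts Fubini's theorem. $\square$

For a nonexpansive mapping $T:R^n\to R^m$, put

$$\Lambda(a)=\{b\in R^n\mid\|T(a)-T(b)\|=\|a-b\|\}.$$

For almost every $a$, this is the unique maximal set containing $a$ on which $T$ is an isometry. It is called a leaf. Klartag [12] proposed to decompose measures along leaves. For leaves of the largest possible dimension $m\le n$, Ciosmak [6] proved that their relative boundaries form a null set and that their conditional measures inherit log-concavity. The next result covers leaves of every dimension.

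**Corollary 5.1** *Let $T:R^n\to R^m$ be nonexpansive. For almost every $a$, the set $\Lambda(a)$ is convex and $a\in\operatorname{ri}\Lambda(a)$. A Borel set whose intersection with each convex $\Lambda(a)$ is negligible in $\Lambda(a)$ is a null set.*

**Proof.** Suppose first that $m=n$. The points $z(a)=\frac12(a+T(a),a-T(a))$ satisfy

$$4Q(z(a)-z(b))=\|a-b\|^2-\|T(a)-T(b)\|^2 .$$

By F.1 they form a maximal monotone set, and $(x,y)\mapsto x+y$ maps $L(z(a))$ bijectively onto $\Lambda(a)$. The assertions follow from Theorems 3.2 and 5.1.

If $m<n$, append zero components to $T$. If $m>n$, apply the result to $(a,a')\mapsto T(a)$ on $R^n\times R^{m-n}$. The corresponding sets are $\Lambda(a)\times\{a'\}$, so Fubini's theorem gives the assertions for $T$. $\square$

**Remark.** Log-concavity itself does not extend to leaves of lower dimension. In $R^3$, let

$$K=\{x\mid 2x_3\ge x_1^2+x_2^2\},\qquad A(x)=(-2x_2,2x_1,0)+N_K(x),$$

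and define the nonexpansive mapping $T$ by $T(x+y)=x-y$ for $y\in A(x)$. Since $K$ is strictly convex, each boundary point $x$ gives a one-dimensional leaf. With $\beta=x_1^2+x_2^2$, this leaf is the half-line

$$\bigl(tx_1-2x_2,\ \ 2x_1+tx_2,\ \ \beta/2+1-t\bigr),\qquad t\ge1 .$$

The Jacobian determinant with respect to $(x_1,x_2,t)$ has absolute value $J(t)=t^2+\beta t+4$. The conditional density of Lebesgue measure on the leaf is proportional to $J$. At $t=1$ we have $JJ''-(J')^2=6-2\beta-\beta^2$, which is positive for $\beta\le1$. Hence the density is not log-concave on a family of leaves that fills a set of positive volume.

## 6. Concluding remarks

We have shown that monotonicity alone makes strict complementarity generic, with bounds that do not depend on the operator, the feasible set or any Lipschitz constant. Table 1 places the results among the earlier ones.

**Table 1: Strict complementarity under perturbation**

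| Problem class | Source | Conclusion |
|---|---|---|
| Smooth, conic linear and semialgebraic programs | [2, 7, 9, 17, 21] | Holds for almost all data |
| Subdifferentials of convex functions | [8, 13] | Holds for almost all data |
| Linear programs and matrix games with perturbed matrix | [3, 20] | Polynomial margin |
| All maximal monotone operators | Theorem 3.2 | Holds for almost all data |
| All maximal monotone operators, uniform data | Theorem 3.1 | Best possible bound (8) |
| All maximal monotone operators, Gaussian data | Theorem 3.3 | Bound (10), of optimal order |

The theorems concern perturbed problems. They do not assert that a solution exists, and a particular unperturbed problem may have only degenerate solutions. Also, the margin is measured along directions in the normal cone. It is not the Euclidean distance to the relative boundary of that cone, for which no general bound is possible because normal cones can be arbitrarily thin.
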